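# A Sharp Degree Criterion for Hamilton Cycles and Time-Optimal Control in Random Directed Networks of Minimum Degree at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network whose nodes can all be matched is structurally controllable by one signal. The matching does not say where that signal must enter, or how fast several signals can act. Both questions have the best possible answer if the network contains a directed Hamilton cycle. We determine when this happens in random networks with prescribed degrees. We assume that all in-degrees and out-degrees are at least $\delta\ge2$, a moment condition of order $\delta/(\delta-1)$, and a moment condition on the product of the two degrees if they are correlated. If the low-degree stability inequalities of Menichetti, Dall'Asta and Bianconi hold strictly, and an explicit function $\Phi$ of the degree distributions is negative on $(0,1)$, the network is Hamiltonian with high probability. If $\Phi$ is positive somewhere, every path misses a positive fraction of the nodes. Under our assumptions only the boundary between these cases remains open. In the Hamiltonian phase, for every $m$ and almost all link weights, $m$ suitably placed single-node inputs control the discrete-time dynamics in $\lceil N/m\rceil$ steps, the least possible.

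---

For generic link weights, the controllability of a linear networked system depends only on its wiring [1]. Liu, Slotine and Barabási [2] expressed the number of driver nodes through a maximum matching. Menichetti, Dall'Asta and Bianconi [3] then used the cavity method to identify a phase of random networks in which the density of driver nodes vanishes. They derived two stability inequalities for this phase, involving the densities of nodes of degree two, and observed numerically that well inside it every node is matched. The limiting size of the maximum matching is known rigorously from Bordenave, Lelarge and Salez [4], whose formula shows that a global condition is needed as well.

A count of driver nodes leaves open how the network is actually to be controlled. A perfect matching is a collection of disjoint cycles, and the signal has to reach all of them. The matching also does not tell us how to share the nodes among several inputs, although the lengths of the control chains strongly affect the cost of control [5]. The ideal structure is a single cycle through all nodes, which can be entered anywhere and cut into chains of any lengths.

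Directed Hamilton cycles in random networks of bounded mean degree have been obtained for particular ensembles (see the survey [6]). These include regular digraphs of degree at least three [7] and the 2-in, 2-out model [8]. Recently Cooper and Frieze [9] treated random digraphs conditioned on minimum degree two, for sufficiently large mean degree. To our knowledge, no criterion was known for general degree sequences.

In this Letter we give such a criterion. Away from its boundary, and under the assumptions stated below, the phase with no driver nodes coincides with the Hamiltonian phase. For log-concave profiles, in a sense made precise below, the inequalities of [3] alone give the threshold. Proofs not given in the main text are in the Appendices.

***The random network ensemble.*** Fix degrees $(k_i^{in},k_i^{out})$, $i=1,\dots,N$, with common sum $L$, and pair outgoing with incoming stubs uniformly at random. We write "whp" for "with probability tending to one as $N\to\infty$". For a fixed integer $\delta\ge 2$ we assume the following about the degrees $(k^{in},k^{out})$ of a uniformly chosen node.

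- **(D1)** All in-degrees and out-degrees are at least $\delta$.
- **(D2)** Their joint law converges to a probability law with marginals $P^{in}$ and $P^{out}$.
- **(D3)** $(k^{in})^p$ and $(k^{out})^p$ are uniformly integrable, where $p=\delta/(\delta-1)$.
- **(D4)** $k^{in}k^{out}$ is uniformly integrable.

For $\delta=2$, (D4) follows from (D3). In that case the network is simple with probability bounded away from zero [10], so our results also hold for the uniform simple digraph with these degrees. In the *uncorrelated ensemble* the two degree sequences are paired by a uniform permutation. There (D4) is not needed, and (D2) is needed only for the marginals.

Let $\varphi_{in},\varphi_{out}$ be the generating functions of $P^{in},P^{out}$, and $\langle k\rangle$ their common mean. Define

$$
\Psi(x,y)=\varphi_{out}(x)+\varphi_{in}(y)+\langle k\rangle(1-x)(1-y)-1,\qquad \Phi(x)=\min_{0\le y\le1}\Psi(x,y). \tag{1}
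$$

Then $\Phi(0)=\Phi(1)=0$. Let $N_D$ be the number of unmatched nodes in a maximum matching. The formula of [4] gives $N_D/N\to\max_{[0,1]}\Phi$ in probability. This needs only (D1), (D2) and convergence of the mean degree.

***Conditions for a Hamilton cycle.*** The first condition is that of [3]:

$$
2P^{out}(2)\,\langle k(k-1)\rangle_{in}<\langle k\rangle^2,\qquad 2P^{in}(2)\,\langle k(k-1)\rangle_{out}<\langle k\rangle^2. \tag{S}
$$

We regard it as automatically true when $\delta\ge3$. The second is global:

$$
\Phi(x)<0\quad\text{for all }0<x<1. \tag{G}
$$

**Theorem 1.** *Assume (D1)–(D4), or (D1)–(D3) in the uncorrelated ensemble.*

*(a) If (S) and (G) hold, then whp the network contains a directed Hamilton cycle.*

*(b) If $\max\Phi>0$, then whp every path and every cycle misses at least $(\max\Phi-o(1))N$ nodes. This happens in particular if $\delta=2$ and one of the inequalities (S) is strictly reversed.*

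The criterion does not involve the correlation between the in-degree and the out-degree of a node. The theorem is silent only when $\Phi\le0$ and equality occurs in (S) or at an interior point of (G). Some strictness is needed: random 2-regular digraphs have $\Phi\equiv0$ and a perfect matching, but are whp not Hamiltonian [7].

***Control in optimal time.*** Consider

$$
\mathbf x(t+1)=A\mathbf x(t)+B\mathbf u(t),
$$

where $A_{ji}$ is the weight of the link $i\to j$ and the columns of $B$ are unit vectors $e_{v_1},\dots,e_{v_m}$. Reaching every state in $T$ steps requires $mT\ge N$.

**Corollary 2.** *Under the hypotheses of Theorem 1(a), whp the following holds simultaneously for every $m\le N$ and every node $v_1$. There are nodes $v_2,\dots,v_m$ such that, for almost all link weights, every state can be reached in $T=\lceil N/m\rceil$ steps. Moreover, nonzero weights can be chosen for which the $T$-step controllability Gramian is arbitrarily close to the identity.*

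*Proof.* Starting at $v_1$, cut the Hamilton cycle into $m$ paths with $n_i\le T$ nodes, and let $v_i$ be their first nodes. Give weight one to the links of the paths and zero to all others. The vectors $A^je_{v_i}$, $0\le j<n_i$, are then the standard basis, and the Gramian is the identity. The determinant of these vectors is therefore a nonzero polynomial in the weights. The last claim follows by continuity. ∎

***From matchings to a single cycle.*** Split each node into a *tail*, carrying its outgoing links, and a *head*, carrying its incoming links. This gives a bipartite graph $\mathcal B$. Conversely, a bijection $\sigma$ from heads to tails turns $\mathcal B$ into a network, with a link $i\to\sigma(j)$ for each edge $(i,j)$. The sign of a perfect matching is its sign as a permutation of $\{1,\dots,N\}$. The main step in our proof applies to arbitrary bipartite graphs.

**Theorem 3.** *Let $\mathcal B=\mathcal B_N$ be any sequence of bipartite graphs with $N$ tails and $N$ heads satisfying:*

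- ***(H1)*** *$\mathcal B$ has perfect matchings of both signs.*
- ***(H2)*** *For every $\varepsilon>0$ there is $c>0$ such that, for large $N$, every set $S$ of tails with $\varepsilon N\le|S|\le(1-\varepsilon)N$ has at least $|S|+cN$ neighbors.*

*If $\sigma$ is uniformly random, then whp the resulting network is Hamiltonian.*

Condition (H1) is necessary, because all $N$-cycles have the same sign. No expansion is required of small sets. Appendix B proves a version in which $\sigma$ must preserve node types, which covers correlated degrees.

We follow the three-phase plan of Frieze and Cooper [8,9,11]: find a cycle cover, remove its short cycles, and merge the rest. Randomizing the cycle cover by relabeling heads is also their idea. In [9] the last two phases use reserved random links, which requires a large mean degree. Here there may be no links to spare. We use only alternating cycles already present in $\mathcal B$, and all randomness comes from $\sigma$.

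***When do the low degrees decide?***

**Corollary 4.** *(i) Assume (D1)–(D3) with $\delta=2$. Suppose that $(\varphi_{in}'')^{-1/2}$ and $(\varphi_{out}'')^{-1/2}$ are convex on $(0,1)$, as is the case when $\varphi''_{in}$ and $\varphi''_{out}$ are log-concave. Then (S) implies (G).*

*(ii) Let $P^{in}(k)=P^{out}(k)\propto k^{-\gamma}$ for $k\ge\delta$, with $\gamma>2$. If $\gamma<(2\delta-1)/(\delta-1)$, then $\max\Phi>0$. On the other hand, for every $\gamma>2$ there is $\delta_0(\gamma)$ such that (G) holds for all $\delta\ge\delta_0(\gamma)$.*

In the class (i), the inequalities of [3] are thus the threshold for Hamiltonicity. Log-concavity plays a similar role for near-perfect matchings in [4,12]. The class contains the regular distributions and the Poisson distributions conditioned to be at least two. For the latter, with parameter $\lambda$, (S) reads $\lambda/2<\sinh(\lambda/2)$ and always holds. For a single Hamilton cycle this removes the large-mean-degree assumption of [9]; the corresponding perfect matching was found in [13].

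Part (ii) shows that the exponent $p$ in (D3) cannot be lowered. It also shows that minimum degree three does not always give a vanishing density of driver nodes, contrary to the claim in [3]: this fails for $2<\gamma<5/2$. What remains true in the uncorrelated scale-free ensemble is that a large enough minimum degree, depending on $\gamma$, gives a Hamilton cycle.

***Conclusions.*** For minimum degree at least two and under the stated moment conditions, (S) and (G) give much more than a small number of driver nodes. They give a cycle through the whole network, and with it control in optimal time for every number of inputs. We have not treated the boundary of the phase. Nor have we shown that the optimal time is attained when all $m$ driver nodes are prescribed in advance.

## Appendix A: Alternating cycles

Let $\mathcal B$ satisfy (H2), and let $M$ be a perfect matching, viewed as a bijection from the set $V$ of tails to the heads. The *exchange digraph* $\Gamma$ on $V$ has an arc $u\to u'$, for $u\neq u'$, when $u$ is adjacent to $M(u')$.

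We regard cycles of $\Gamma$ as permutations of $V$ and compose from right to left. If $\zeta$ is a product of disjoint cycles of $\Gamma$, then $M\zeta$ is again a perfect matching, obtained by *flipping* these cycles. Flipping a cycle of even length changes the sign.

Put $\ell=\lfloor\log^2N\rfloor$. Given $D\subset V$, call $u\notin D$ *central* if, along paths of $\Gamma-D$ with at most $\ell/3$ arcs, $u$ reaches more than $0.6N$ vertices and is reached from more than $0.6N$ vertices. Two such sets intersect in many vertices. Hence every central vertex, and every arc between central vertices, lies on a cycle of $\Gamma-D$ of length at most $\ell$.

**Lemma 5.** *If $|D|=o(N)$, then all but $o(N)$ vertices are central.*

*Proof.* We use the standard ball-growing argument [14]. Fix $\varepsilon<0.1$, and let $\partial^\pm S$ be the outer out- and in-boundaries of $S$ in $\Gamma$.

A set $S$ of tails has exactly $|S|+|\partial^+S|$ neighbors in $\mathcal B$, so (H2) bounds $|\partial^+S|$ from below. It also bounds $|\partial^-S|$, because the out-boundary of $V\setminus(S\cup\partial^-S)$ lies in $\partial^-S$. Thus there is $c\in(0,1)$ with $|\partial^\pm S|\ge cN$ whenever $\varepsilon N\le|S|\le0.7N$.

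Let $X$ be the set of vertices outside $D$ that reach at most $0.6N$ vertices in the above sense. Start with $S=\emptyset$. While $|S|<\varepsilon N$ and some $x\in X$ lies outside $S\cup\partial^+S$, grow out-balls around $x$ in $\Gamma-(D\cup S\cup\partial^+S)$. Since $(1+c/2)^{\ell/3-1}>N$, some ball of radius at most $\ell/3$ has boundary, in this digraph, at most $c/2$ times its size. Add that ball to $S$. It has at most $0.6N$ vertices.

Throughout, $|\partial^+S\setminus D|\le c|S|/2$. If $|S|$ reached $\varepsilon N$, we would have $|S|\le0.7N$ and $|\partial^+S|<cN$, a contradiction. So the process ends with $X\subset S\cup(\partial^+S\setminus D)$, and $|X|\le2\varepsilon N$. The same argument applies with arcs reversed, and $\varepsilon$ is arbitrary. ∎

## Appendix B: From matchings to a Hamilton cycle

Give every tail and head a *type*, with equally many tails and heads of each type. Let $\sigma$ be uniform among the type-preserving bijections. A fixed number of types, $1,\dots,q$, are called *main*. A tail is *common* if at least $N/\log N$ tails share its type. We add one hypothesis.

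- **(H3)** All but $o(N)$ tails are common. For some fixed $\theta>0$ and every main type $a$, there are $\theta N$ disjoint edges from tails of type $a$ to heads of type 1.

Let $\mathcal R$ be the event that the nodes of non-main types span no cycle (loops included) and no path with $\ell$ nodes.

**Theorem 3′.** *Under (H1)–(H3), $\ \mathbb P(\text{Hamiltonian})\ge\mathbb P(\mathcal R)-o(1)$.*

With a single type, (H3) follows from (H1) and $\mathcal R$ always holds. This gives Theorem 3.

### 1. Preparation

Fix a perfect matching $M$. The following four choices depend on $\mathcal B$ but not on $\sigma$. In each of them we apply Lemma 5 with a forbidden set $D$ of size $o(N)$.

*The matching.* We first arrange, without changing the sign of $M$, that

$$
\text{for each main type }a,\text{ at least }N/\log^3N\text{ tails of type }a\text{ are matched to heads of type 1.} \tag{2}
$$

For each $a$, repeat the following $\lceil N/\log^3N\rceil+1$ times. Choose an edge $(u,M(u'))$ from (H3) with $u,u'$ central. If $u=u'$, add $u$ to $D$. Otherwise add to $D$ a cycle of length at most $\ell$ through $u\to u'$ that avoids the current $D$. Throughout, $|D|=O(N/\log N)$. Flip all these cycles, omitting one of even length if their product is odd. From now on $M$ and $\Gamma$ refer to the new matching.

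*A parity cycle.* Let $D_0$ be the set of non-common tails. If $\Gamma-D_0$ has a cycle of even length at most $\ell$, fix one and call it $Z_0$. Otherwise put $Z_0=\emptyset$.

*The merging permutations.* Put $t=\lceil N^{0.1}\rceil$ and $r=\lceil N^{0.15}\rceil$. Choose even permutations $\pi_1,\dots,\pi_r$, each a product of disjoint cycles of $\Gamma-D_0-Z_0$, with disjoint supports $U_j$ satisfying $t\le|U_j|\le2t$. To build $\pi_j$, collect cycles of length at most $\ell$ until they cover $t+\ell$ vertices, and discard one of even length if their product is odd. Let $U=\bigcup_jU_j$, so $|U|=O(N^{0.25})$.

*The absorbing cycles.* Let $D$ consist of $D_0\cup Z_0\cup U$ and of the vertices lying on at least $\log^3N$ cycles assigned so far. While some central vertex $u$ has no assigned cycle, assign to it a cycle $Z(u)\ni u$ of $\Gamma-D$ of length at most $\ell$. At most $N\ell/\log^3N=o(N)$ vertices are ever added to $D$. So all but $o(N)$ vertices receive a cycle, and we call these *good*. No vertex lies on more than $2\log^3N$ assigned cycles.

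### 2. The random cycle cover

The permutation $\omega=\sigma M$ is a cycle cover of the network. So is $\omega\zeta$, for any product $\zeta$ of disjoint cycles of $\Gamma$.

Let $b(u)$ be the type of the head $M(u)$. Then $\omega$ is uniform among the permutations for which $\omega(u)$ has type $b(u)$ for all $u$. When its values are revealed one at a time, each is uniform among the unused tails of the required type. Put

$$
N_0=\lfloor N^{0.99}\rfloor,\qquad s=\lceil\log^7N\rceil,\qquad \kappa=2(\log N)/N .
$$

We repeatedly use the following bound.

**(P)** *Let $j\le3$, let $y_1,\dots,y_j$ be distinct common vertices, let $x_1,\dots,x_j$ be any vertices, and let $1\le k_i\le N_0$. The probability that, for every $i$, the sequence $\omega(x_i),\omega^2(x_i),\dots$ first meets $\{y_1,\dots,y_j\}$ at time $k_i$, at the vertex $y_i$, is at most $\kappa^j$.*

Indeed, reveal the sequences one after another. Each $y_i$ must appear as a newly revealed value at a specified step. At that step at least $N/\log N-3N_0$ tails of its type are unused.

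The *inner values* of $\omega$ are the values $\omega(u)$ with $b(u)\ne1$. They split $V$ into cycles and paths, and we call the paths *segments*. A segment starts at a vertex of type 1 and contains no other. Given the inner values, the remaining values of $\omega$ form a uniform bijection from the last vertices of the segments to their first vertices. Let $\mathcal S$ be the event that the points of $U$ lie in distinct segments. It depends only on the inner values.

**Lemma 6.** *Outside an event of probability $o(1)$, the event $\mathcal R$ implies:*

1. *Every $\omega$-path with $s$ distinct vertices contains a good vertex and a vertex of type 1.*
2. *Every cycle $C$ of $\omega$ contains at least $|C|/(2s)$ good vertices.*
3. *$\mathcal S$ holds.*
4. *Every $\omega$-path with $N_0$ distinct vertices contains at least $N^{0.08}$ points of each $U_j$.*

*Proof.* (1) Reveal the path from its first vertex. On $\mathcal R$, its first $s-2$ steps include at least $\frac12\log^5N$ steps into main types. At each such step, the new vertex $u$ is good with conditional probability at least $1/2$. By (2), it has $b(u)=1$ with conditional probability at least $1/(2\log^3N)$, and then the next vertex has type 1. Summing over first vertices, the failure probability is at most $2Ne^{-(\log^2N)/4}$.

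(2) By (1) it suffices that every cycle contain one good vertex. Let $n'=o(N)$ be the number of vertices that are not good. On $\mathcal R$, a cycle with no good vertex contains such a vertex $u$ of main type. Reveal the orbit of $u$ until a good vertex appears. Each step into a main type returns to $u$ with probability at most $2/(\theta N)$, and reaches another non-good vertex with probability at most $\xi=2n'/(\theta N)$. Summing over $u$ bounds the failure probability by $\xi/(1-\xi)=o(1)$.

(3) By (1), segments and cycles formed by inner values have at most $s$ vertices. So if $\mathcal S$ fails, then $\omega^k(y)=y'$ for some $y,y'\in U$ and $1\le k\le s$. By (P) this has probability at most $|U|^2s\kappa=o(1)$.

(4) By (1), the path contains $n''=\lfloor N_0/s\rfloor-2$ consecutive complete segments. Condition on inner values satisfying $\mathcal S$. The segments are then permuted uniformly. Given the first of $n''$ consecutive distinct segments, the others form a uniform sample. The number of them that meet $U_j$ is hypergeometric, with mean at least $N^{0.09}/(3s)$. The Chernoff bound and a union bound over $j$ and the first segment finish the proof. ∎

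### 3. Removing the short cycles

Let $\mathcal A$ be the event that $\mathcal S$ holds and there is an *even* permutation $\zeta$ with these properties:

- $\zeta$ is a product of disjoint cycles of $\Gamma$ and moves no vertex of a segment meeting $U$;
- $\omega\zeta$ has at most $2N^{0.01}$ cycles;
- each of these cycles contains at least $N^{0.08}$ points of every $U_j$.

**Lemma 7.** $\mathbb P(\mathcal R\setminus\mathcal A)=o(1)$.

*Proof.* We work on the event that the conclusions of Lemma 6 hold. Call a cycle of $\omega$ *short* if it has at most $N_0$ vertices. On each short cycle choose a *root*, uniformly and independently among its good vertices. The *extra marks* are the vertices of $Z_0$ and of the sets $Z(u)\setminus\{u\}$, for $u$ a root. A *mark* is a root or an extra mark. All marks are common and lie outside $U$.

A good vertex on a cycle of length $k$ is chosen with probability at most $2s/k$, and by (P) it lies on such a cycle with probability at most $\kappa$. Thus, in a union bound, summing over one root and the length of its cycle costs a factor

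$$
\Lambda=N\kappa\sum_{k\le N_0}\frac{2s}{k}=(\log N)^{O(1)}.
$$

Each of the following four statements fails with probability $o(1)$.

*(a) No extra mark lies on a short cycle.* Let $x\in Z(u)\setminus\{u\}$, and let the cycle of $u$ have a given length $k\le N_0$. If $x$ is on that cycle, specify its position. If $x$ is on another short cycle, specify the length of that cycle. In both cases (P) gives $\kappa^2$, and there are at most $2N_0$ specifications. Including $Z_0$, the failure probability is at most $2(1+\Lambda)\ell N_0\kappa$.

*(b) The cycles $Z(u)$ of different roots are disjoint.* At most $2N\ell\log^3N$ pairs of good vertices have intersecting assigned cycles. Each pair consists of two roots with probability at most $(\Lambda/N)^2$.

*(c) If $x$ is an extra mark, none of $\omega(x),\dots,\omega^{N_0}(x)$ is a mark.* Assume (a), and let $y$ be the first mark in this list. The cycle through $x$ is not short, so $y$ is an extra mark. The pair $x,y$ comes from $Z_0$ and from the assigned cycles of $j\le2$ roots. Apply (P) to the return of each of these roots to itself and to the path from $x$ to $y$. The failure probability is at most $(1+\Lambda+\Lambda^2)(3\ell)^2N_0\kappa$.

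*(d) No mark lies in a segment meeting $U$.* Otherwise a mark $x$ and a point $y\in U$ are at most $s$ steps apart, in one of two orders. Assume (a). If $x$ is an extra mark, apply (P) to the path between $x$ and $y$, and to the return of the root that produced $x$, if there is one. If $x$ is a root, apply (P) to the two arcs into which $x$ and $y$ cut its cycle. The failure probability is at most $4(1+\Lambda)\ell|U|s\kappa$.

Assume (a)–(d). Let $\zeta$ be the product of the cycles $Z(u)$ over all roots. If this product is odd, one of them has even length. Then $Z_0\neq\emptyset$, and we include $Z_0$ in $\zeta$. So $\zeta$ is even, and by (d) it moves no vertex of a segment meeting $U$.

We claim that every cycle of $\omega\zeta$ contains an $\omega$-path with $N_0$ distinct vertices. A cycle disjoint from the support of $\zeta$ is a cycle of $\omega$ without a root, so it is not short. Otherwise take $x$ on the cycle and in the support of $\zeta$.

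- If $\zeta(x)$ is an extra mark, then by (c) the cycle continues through $\omega(\zeta x),\dots,\omega^{N_0}(\zeta x)$.
- If $\zeta(x)$ is a root $u$, then by (a) the cycle runs once around the short cycle of $u$ and arrives at $u$. Now $\zeta(u)$ is an extra mark, and the first case applies.

This proves the claim. Hence $\omega\zeta$ has at most $N/N_0$ cycles, and Lemma 6(4) gives $\mathcal A$. ∎

### 4. Merging the long cycles

The next lemma uses the classical fact that only hook characters are nonzero on a full cycle (compare [15]).

**Lemma 8.** *Let $\tau,\pi\in S_n$ satisfy $\operatorname{sgn}(\tau\pi)=(-1)^{n-1}$. Suppose that $\pi$ has no fixed point, and that $\tau$ has $c$ cycles, each of length at least $\lambda$, where $\lambda\to\infty$ and $c=o(\lambda)$. For uniform $g\in S_n$, the permutation $g\tau g^{-1}\pi$ is an $n$-cycle with probability $(2+o(1))/n$.*

*Proof.* Let $\chi_k$ be the character of the $k$th exterior power of the standard representation. It is irreducible, of degree $\binom{n-1}k$, and $\chi_{n-1-k}=\operatorname{sgn}\cdot\chi_k$. For a permutation $\rho$ with cycle lengths $n_i$,

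$$
\sum_{k=0}^{n-1}(-z)^k\chi_k(\rho)=\frac{\prod_i(1-z^{n_i})}{1-z}. \tag{3}
$$

At $z=1$ this equals $n$ for an $n$-cycle and $0$ otherwise. By Schur's lemma, the required probability is

$$
\frac1n\sum_{k=0}^{n-1}(-1)^k\frac{\chi_k(\tau)\chi_k(\pi)}{\binom{n-1}{k}} .
$$

The terms $k=0$ and $k=n-1$ both equal one. By symmetry it remains to bound the terms with $1\le k\le(n-1)/2$.

By (3), $|\chi_k(\rho)|$ is at most the number of sets of cycles of $\rho$ with total length at most $k$. Thus $|\chi_k(\tau)|\le1$ for $k<\lambda$, and $|\chi_k(\tau)|\le2^c$ always. Also

$$
|\chi_k(\pi)|\le\Big(\frac k2+1\Big)\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}\le\Big(\frac k2+1\Big)\binom nk^{1/2}.
$$

Since $\binom{n-1}k\ge\frac12\binom nk$ and $\binom nk\ge(n/k)^k\ge2^k$, these terms sum in absolute value to at most

$$
\sum_{1\le k\le n/2}(k+2)(k/n)^{k/2}+2^c\sum_{k\ge\lambda}(k+2)2^{-k/2}=o(1).\qquad∎
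$$

*Proof of Theorem 3′.* Let $g=(g_1,\dots,g_r)$ consist of independent uniform permutations of $U_1,\dots,U_r$, independent of $\omega$. On $\mathcal S$, let $P_y$ be the segment containing $y\in U$. Let $f$ send the first vertex of $P_y$ to the first vertex of $P_{g(y)}$ for each $y\in U$, and fix all other vertices. Define $f'$ in the same way with last vertices. Put $\omega^g=f\omega f'^{-1}$ on $\mathcal S$, and $\omega^g=\omega$ otherwise.

This operation interchanges the segments $P_y$ according to $g$. It preserves the inner values and the sign, and for fixed $g$ it is a bijection. So $\omega^g$ has the same law as $\omega$.

Let $\mathcal E$ be the event $\operatorname{sgn}\omega=(-1)^{N-1}$. Fix $\omega\in\mathcal A\cap\mathcal E$, with its permutation $\zeta$. Let $\tau_j$ be the first-return map of $\omega\zeta$ on $U_j$. Every cycle of $\omega\zeta$ meets $U_j$, so $\tau_j$ has the same number of cycles as $\omega\zeta$. This number is odd, by $\mathcal E$ and because $\zeta$ is even. As $\pi_j$ is even, Lemma 8 applies to $\tau_j$ and $\pi_j$, with $c\le2N^{0.01}$ and $\lambda=N^{0.08}$.

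Since $\zeta$ moves no vertex of any $P_y$, we have $\omega^g\zeta=f(\omega\zeta)f'^{-1}$. This is $\omega\zeta$ with the same segments interchanged. Its cycles all meet $U_j$, and its first-return map on $U_j$ is $g_j\tau_jg_j^{-1}$. Therefore $\omega^g\zeta\pi_j$ is an $N$-cycle exactly when $g_j\tau_jg_j^{-1}\pi_j$ is a $|U_j|$-cycle.

These $r$ events are independent, and each has probability at least $1/(2t)$. One of them occurs with probability at least $1-e^{-r/(2t)}=1-o(1)$. Since $\zeta\pi_j$ is a product of disjoint cycles of $\Gamma$, the network defined by $\omega^g$ is then Hamiltonian. With Lemma 7,

$$
\mathbb P(\text{Hamiltonian},\,\mathcal E)\ge\mathbb P(\mathcal A\cap\mathcal E)-o(1)\ge\mathbb P(\mathcal R\cap\mathcal E)-o(1).
$$

Now repeat the whole argument from a perfect matching of the opposite sign, which exists by (H1). This replaces $\mathcal E$ by its complement. Adding the two inequalities proves the theorem. ∎

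## Appendix C: Matchings in the ensemble with given degrees

Now $\mathcal B$ is the bipartite configuration model. Write $\operatorname{vol}S$ for the sum of the degrees in $S$, and $\mathcal N(S)$ for its neighborhood. An *independent pair* $(S,T)$ is a set of tails and a set of heads with no edge between them. Let $\alpha(\mathcal B)$ be the maximum of $|S|+|T|$ over such pairs. By Kőnig's theorem, $\alpha(\mathcal B)=N+N_D$.

### 1. The density of driver nodes

We use Theorem 3 of [4], combined with Kőnig's theorem and the local convergence of the configuration model, in the following form.

*Consider bipartite configuration models in which the numbers of tails and of heads of degree $k$, divided by $N$, tend to $a_k$ and $b_k$. Suppose the number of edges divided by $N$ tends to $e=\sum ka_k=\sum kb_k\in(0,\infty)$, and the numbers of tails and heads divided by $N$ tend to $\sum a_k$ and $\sum b_k$. Put $a(x)=\sum a_kx^k$ and $b(y)=\sum b_ky^k$. Then, in probability,*

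$$
\frac{\alpha}{N}\to\max\big\{a(x)+b(y)+e(1-x)(1-y):\ y\in[0,1],\ b'(y)=e(1-x)\big\}. \tag{4}
$$

By convexity, the constraint says that $y$ minimizes the expression for the given $x$. For our degrees, $\varphi'_{in}$ increases from $0$ to $\langle k\rangle$. So the minimizer $y(x)$ in (1) is continuous, with $y(0)=1$ and $y(1)=0$, and (4) gives $N_D/N\to\max\Phi$. A path or cycle with $n$ nodes contains a matching with at least $n-1$ links. This proves the first claim of Theorem 1(b).

For $\delta=2$, expanding (1) to second order gives

$$
\Phi(x)=\Big(P^{out}(2)-\frac{\langle k\rangle^2}{2\langle k(k-1)\rangle_{in}}+o(1)\Big)x^2\qquad(x\to0).
$$

If also $P^{in}(2)>0$, then

$$
\Phi(x)=\Big(\frac{\langle k(k-1)\rangle_{out}}2-\frac{\langle k\rangle^2}{4P^{in}(2)}+o(1)\Big)(1-x)^2\qquad(x\to1).
$$

This proves the second claim. From now on assume (S) and (G). Then $\langle k\rangle>2$, since $\langle k\rangle=2$ would give $\Phi\equiv0$.

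### 2. Large sets

Formula (4) alone does not give the strict inequality (H2). We obtain it by applying (4) to a perturbed graph.

**Lemma 9.** *For every $\xi>0$ there is $\eta>0$ such that whp every independent pair satisfies*

$$
|S|+|T|\le N-\eta\,(L-\operatorname{vol}S-\operatorname{vol}T-\xi N).
$$

*Proof.* Form $\mathcal B_\eta$ by keeping each vertex of degree $k$ independently with probability $(1-\eta)^k$. Put

$$
a_\eta(X)=\varphi_{out}((1-\eta)X),\quad b_\eta(Y)=\varphi_{in}((1-\eta)Y),\quad r_a=a_\eta'(1)/\langle k\rangle,\quad r_b=b_\eta'(1)/\langle k\rangle .
$$

Given its degrees, $\mathcal B_\eta$ is again a configuration model. By the law of large numbers its limiting data are

$$
a(x)=a_\eta(1-r_b+r_bx),\qquad b(y)=b_\eta(1-r_a+r_ay),\qquad e=\langle k\rangle r_ar_b .
$$

Substitute $X=1-r_b+r_bx$ and $Y=1-r_a+r_ay$ in (4). The constraint becomes $b_\eta'(Y)=\langle k\rangle(1-X)$. Hence the limit of $\alpha(\mathcal B_\eta)/N$ is at most

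$$
\max_{X\in[0,1]}\ \min_{Y\in[0,1]}\big[a_\eta(X)+b_\eta(Y)+\langle k\rangle(1-X)(1-Y)\big].
$$

Take $Y=y(X)$. Uniformly in $X$, the bracket is then $1+\Phi(X)-\eta h(X)+o(\eta)$, where

$$
h(X)=X\varphi_{out}'(X)+y(X)\varphi_{in}'(y(X)).
$$

The function $h$ is continuous, with $h(0)=h(1)=\langle k\rangle$. By (G), $\Phi$ attains its maximum $0$ only at these two points. So the limit is at most $1-\eta\langle k\rangle+o(\eta)$.

Since $\alpha(\mathcal B_\eta)/N$ is bounded, $\mathbb E[\alpha(\mathcal B_\eta)\mid\mathcal B]/N$ has the same limit in probability. On the other hand, for every independent pair of $\mathcal B$,

$$
\mathbb E[\alpha(\mathcal B_\eta)\mid\mathcal B]\ge\sum_{v\in S\cup T}(1-\eta)^{k_v}\ge|S|+|T|-\eta(\operatorname{vol}S+\operatorname{vol}T).
$$

Choose $\eta$ so small that the $o(\eta)$ term is below $\xi\eta/2$. ∎

**Lemma 10.** *For every $\varepsilon>0$ there is $c>0$ such that whp every independent pair with $|S|,|T|\ge\varepsilon N$ has $L-\operatorname{vol}S-\operatorname{vol}T\ge cN$.*

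*Proof.* Let $\operatorname{vol}S=\beta L$ and $\operatorname{vol}T=\beta'L$. Both $\beta$ and $\beta'$ are bounded away from $0$ and $1$. Let $H$ be the binary entropy in natural units. Give a set of tails of volume $w$ the weight $\beta^{w/2}(1-\beta)^{(L-w)/2}$. Summing the weights shows that the number of sets of volume $\beta L$ is at most

$$
e^{LH(\beta)/2}\prod_u\big(\beta^{k_u/2}+(1-\beta)^{k_u/2}\big)\le e^{LH(\beta)/2-c_1N}.
$$

Here $c_1=c_1(\varepsilon)>0$, because all degrees are at least two and a positive fraction are at least three. The same bound holds for heads.

The probability that a given pair is independent is

$$
\binom{(1-\beta')L}{\beta L}\Big/\binom L{\beta L}\le(L+1)\,e^{LH(1-\beta-\beta')-LH(\beta)} .
$$

If $(1-\beta-\beta')L\le cN$, then $H(1-\beta-\beta')$ and $|H(\beta)-H(\beta')|$ tend to zero with $c$. For small $c$, the expected number of such pairs is therefore at most $(L+1)^3e^{-c_1N}$. ∎

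Let $\varepsilon N\le|S|\le(1-\varepsilon)N$, and let $T$ be the set of heads outside $\mathcal N(S)$. If $|T|<\varepsilon N/2$, then $|\mathcal N(S)|\ge|S|+\varepsilon N/2$. Otherwise Lemma 10, and Lemma 9 with $\xi=c/2$, give $|\mathcal N(S)|\ge|S|+\eta cN/2$.

So (H2) holds whp for each fixed $\varepsilon$. By a diagonal argument, there are sets of graphs of probability $1-o(1)$ such that every sequence chosen from them satisfies (H2). We restrict to these sets.

### 3. Small sets

**Lemma 11.** *For every $\xi>0$ there is $\varepsilon>0$ such that, with probability at least $1-\xi-o(1)$, no set of at most $\varepsilon N$ tails, or of at most $\varepsilon N$ heads, has fewer neighbors than elements.*

*Proof.* By symmetry we treat tails. A minimal violating set $S$ has $|S|-1$ neighbors, and each of them receives at least two edges from $S$. By uniform integrability, $w=\operatorname{vol}S\le\varepsilon'N$, where $\varepsilon'\to0$ with $\varepsilon$.

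Let $n_w$ be the number of sets of tails of volume $w$. The stubs of such a set are paired with a uniform set of $w$ incoming stubs. So, for every $x>0$, the expected number of minimal violating sets of volume $w$ is at most

$$
E_w=n_w\binom Lw^{-1}x^{-w}\prod_{v\text{ head}}\big((1+x)^{k_v}-k_vx\big). \tag{5}
$$

The logarithm of the factor for $v$ is at most $\min\{k_vx,(k_vx)^2\}\le(k_vx)^p$.

*Case $\delta\ge3$.* Here $p<2$. Splitting the degrees at a large constant and using (D3), the product in (5) is $\exp(o(1)Nx^p)$ as $x\to0$. Also $n_w\le(e\delta N/w)^{w/\delta}$ and $\binom Lw\ge(N/w)^w$. Take $x=K(w/N)^{1/p}$. Since $1/p+1/\delta=1$, the powers of $w/N$ cancel. For $\varepsilon'$ small in terms of $K$ we get $E_w\le(C/K)^w$, with $C$ independent of $K$. For large $K$ the sum over $w$ is below $\xi/2$.

*Case $\delta=2$.* By (S) we can choose $a>P^{out}(2)$ and $b>\langle k(k-1)\rangle_{in}/2$ with $4ab<\langle k\rangle^2$. For small $x,z>0$ and large $N$,

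$$
n_w\le z^{-w}\prod_u(1+z^{k_u})\le z^{-w}e^{aNz^2},
$$

and by (D3) the product in (5) is at most $e^{bNx^2}$. Take $z^2=w/(2aN)$ and $x^2=w/(2bN)$. Using $w!\le e\sqrt w\,(w/e)^w$,

$$
E_w\le e\sqrt w\,\Big(\frac{2N\sqrt{ab}}{L-w}\Big)^w .
$$

For small $\varepsilon'$ the base is bounded away from one from below. So the volumes above a suitable constant $w_0$ contribute less than $\xi/2$.

Let $w\le w_0$. The set $S$ has fewer than $w/2$ neighbors, so one of them receives at least three edges. By (D3), $\sum_vk_v^2=O(N)$ and $\sum_vk_v^j=o(N^{j/2})$ for $j\ge3$. Hence there are $o(N^{w/2})$ admissible sets of incoming stubs. Since $n_w=O(N^{w/2})$ and $\binom Lw$ has order $N^w$, these volumes contribute $o(1)$. ∎

Lemma 11 and (H2) exclude violating sets of tails with $|S|\le(1-\varepsilon/2)N$. If a larger set $S$ violated Hall's condition, any $N-|S|+1$ heads outside $\mathcal N(S)$ would form a small violating set of heads. Since $\xi$ is arbitrary, $\mathcal B$ has a perfect matching whp.

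### 4. Both signs

Fix $n$ and a perfect matching $M$ of $\mathcal B$. Choose $2n$ outgoing stubs independently and uniformly, and let $e_1,\dots,e_{2n}$ be their edges. We claim that whp every subset of these edges is the intersection of $\{e_1,\dots,e_{2n}\}$ with some perfect matching.

Reveal the edges in order, and let $D$ be the union of the sets $Q_1,\dots,Q_{j-1}$ constructed so far. By Lemma 5 and uniform integrability, the non-central tails and their matched heads carry $o(L)$ stubs. So whp $e_j=(u,M(u'))$ with $u,u'$ central. Choose $Q_j$, disjoint from $D$ and of size at most $\ell$, as follows.

- If $u\ne u'$, take a cycle through the arc $u\to u'$.
- If $e_j\in M$, take a cycle through $u$.
- If $e_j$ is parallel to an edge of $M$, take $Q_j=\{u\}$, and let flipping mean exchanging the two parallel edges.

Flipping $Q_j$ changes whether $e_j$ is in the matching and does not affect the other chosen edges. This proves the claim.

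For $i\le n$, let $M_i$ contain $e_{2i-1}$, $e_{2i}$ and no other chosen edge. Independently for each $i$, with probability $1/2$, exchange the incoming stubs of $e_{2i-1}$ and $e_{2i}$. The resulting graph has the same law as $\mathcal B$. Each $M_i$ becomes a perfect matching of it, and the sign of $M_i$ changes exactly when the $i$th exchange is made. These $n$ signs all agree with probability $2^{1-n}$. Since $n$ is arbitrary, (H1) holds whp.

### 5. Proof of Theorem 1(a)

In the uncorrelated ensemble, $\sigma$ is uniform and independent of $\mathcal B$, so Theorem 3 applies.

In general, give the tail and head of node $i$ the type $(k_i^{in},k_i^{out})$. Identifying heads with tails by an independent uniform type-preserving $\sigma$ does not change the law of the network.

Fix $\xi\in(0,1/2)$. By (D2) and (D4), we can choose finitely many main types, each of positive limiting probability, such that for large $N$

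$$
\Sigma=\sum_{i\text{ non-main}}k_i^{in}k_i^{out}\le\xi L/2 .
$$

By (D2), all but $o(N)$ tails are common. The number of edges from tails of a main type to heads of type 1 is hypergeometric with mean of order $N$. These vertices have bounded degrees, so whp a linear number of the edges are disjoint. Thus (H3) holds whp.

Since $N\le L/2$, the expected number of $k$-cycles on non-main nodes is at most $(2\Sigma/L)^k\le\xi^k$. The expected number of paths with $\ell$ non-main nodes is at most $2L\xi^{\ell-2}=o(1)$. Hence $\mathbb P(\mathcal R)\ge1-2\xi-o(1)$.

Apply Theorem 3′ conditionally on $\mathcal B$, and let $\xi\to0$. ∎

## Appendix D: Poisson and scale-free networks

Put $g_{in}=\varphi'_{in}/\langle k\rangle$ and $g_{out}=\varphi'_{out}/\langle k\rangle$. Then

$$
g_{in}(y(x))=1-x,\qquad \Phi'(x)=\langle k\rangle\big(g_{out}(x)-1+y(x)\big).
$$

*Proof of Corollary 4(i).* The derivative $\Phi'(x)$ has the sign of $F(x)-x$, where $F(x)=1-g_{in}(1-g_{out}(x))$. We have $F(0)=0$ and $F(1)=1$, and (S) says that $F'(0)<1$ and $F'(1)<1$.

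A smooth function with positive derivative has nonpositive Schwarzian derivative exactly when the $-1/2$ power of its derivative is convex. This property is preserved by composition and by reflecting both variables. So $(F')^{-1/2}$ is convex, and $\{F'\ge1\}$ is a closed interval inside $(0,1)$.

It follows that $F(x)-x$ first strictly decreases, then is nondecreasing, and finally strictly decreases to zero. It therefore changes sign once, from negative to positive. Since $\Phi(0)=\Phi(1)=0$, (G) follows. ∎

For the Poisson law conditioned to be at least two, $\varphi''\propto e^{\lambda x}$ is log-concave, and

$$
\frac{2P(2)\langle k(k-1)\rangle}{\langle k\rangle^2}=\frac{\lambda^2e^\lambda}{(e^\lambda-1)^2}=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2<1 .
$$

*Proof of Corollary 4(ii).* Drop the subscripts $in$ and $out$, and write

$$
\Psi(x,1-w)=\varphi(x)+R(w)-\langle k\rangle xw,\qquad R(w)=\sum_kP(k)\big[(1-w)^k-1+kw\big].
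$$

All terms of $R$ are nonnegative. Those with $k\ge2/w$ give $R(w)\ge cw^{\gamma-1}$ for some $c>0$. Minimizing over $w$,

$$
\Phi(x)\ge P(\delta)x^\delta-Cx^{(\gamma-1)/(\gamma-2)} .
$$

This is positive for small $x$ when $\delta<(\gamma-1)/(\gamma-2)$, that is, when $\gamma<(2\delta-1)/(\delta-1)$.

For the second claim, fix $\nu$ with $1<\nu<\min\{2,\gamma-1\}$, and put $\nu'=\nu/(\nu-1)$. The constants below do not depend on $\delta$. We have $\langle k^\nu\rangle\le C\delta^\nu\le C\langle k\rangle^\nu$ for some $C\ge1$. This has two consequences.

First, by Markov's inequality the size-biased degree is at most $K\delta$ with probability at least $1/2$, for a suitable $K$. So $g(x)\ge x^{K\delta}/2$.

Second, $R(w)\le C(\langle k\rangle w)^\nu$. Taking $\langle k\rangle w=(x/2C)^{1/(\nu-1)}$ and using $\varphi(x)\le x^\delta$ gives $\Phi(x)\le x^\delta-c\,x^{\nu'}$ for some $c>0$.

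Suppose that (G) fails. Then $\Phi$ has an interior maximum $x$ with $\Phi(x)\ge0$. With $y=y(x)$ we have $g(x)=1-y$ and $g(y)=1-x$. These equations are symmetric and give $\Phi(y)=\Phi(x)$, so we may assume $x\le y$.

For $\delta\ge2\nu'$, the inequality $\Phi(x)\ge0$ gives $x^{\delta/2}\ge c$. Then

$$
1-x=g(y)\ge g(x)\ge c^{2K}/2,
$$

so $x^{\delta/2}\le\exp(-\delta c^{2K}/4)$. This is less than $c$ for large $\delta$, a contradiction. ∎
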